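\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Do}{\mathit{do}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{run}{Example}
\renewcommand{\therun}{R\arabic{run}}

\title{Which Causal Effects Can Be Parameterized Together?}
\author{Claude}
\date{Autonomous unpublished manuscript}

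\begin{document}
\maketitle

\begin{abstract}
A causal model usually involves several quantities at once: outcomes under different treatment regimes, effects in overlapping subgroups, or effects given histories of different lengths. To simulate from the model or give it a likelihood, one would like to choose these quantities freely and complete them with a variation independent nuisance parameter. Such `frugal' parameterizations are known for a few particular models.

We give necessary and sufficient conditions for one to exist, on each of the standard effect scales and with arbitrary covariate spaces. For risk ratios the only obstruction is a form of the sure-thing principle. For odds ratios a parameterization exists if and only if the effects are nested, in a combinatorial sense that is easy to check. Here the obstruction is topological: it can rule out every nuisance parameter even when the effects are smooth and variation independent.

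As a consequence we obtain a uniqueness theorem for structural nested models. On the odds ratio scale, they are the only frugal models that describe all the effects of a time-varying treatment. On the risk ratio scale there are others, including one that contains a marginal structural model.
\end{abstract}

\section{Introduction}

The frugal parameterization of \citet{ed} describes a joint distribution by three separate pieces: the law of the treatments and covariates (`the past'), a causal quantity, and a nuisance parameter. When the pieces are variation independent, any model for one is compatible with any model for the others. We can then simulate data with prescribed causal effects, maximize a likelihood without constraints, or use independent priors. Evans and Didelez construct such parameterizations for marginal structural models and structural nested models, and observe that their method does not extend to history-adjusted models or to mediation. This leaves open which collections of causal quantities can be treated in this way, by any method.

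One might expect it to be enough that the causal quantities are themselves smooth and variation independent. It is not.

\begin{exm}\label{exm:first}
Let $Z$, $X$ and $Y$ be a binary covariate, treatment and outcome, with $P(Z=1)=0.1$. We compare the rule `treat if $Z=1$' with the rule `never treat'. Writing $f_{zx}=P(Y=1\mid z,x)$, the two causal risks are
\[
r^1=0.9f_{00}+0.1f_{11},\qquad r^0=0.9f_{00}+0.1f_{10}.
\]
The log odds ratio $\theta=\logit r^1-\logit r^0$ takes every real value, and its gradient never vanishes.

If $f_{00}=1/2$, both risks lie between $0.45$ and $0.55$, so $e^\theta<(11/9)^2<1.5$. An odds ratio of $1.5$ is easily obtained when $f_{00}$ is near $0$, and also when it is near $1$. The set of $f$ with $e^\theta=1.5$ is therefore disconnected, whereas the set with $e^\theta=1$ is convex. If $\theta$ had a variation independent nuisance parameter, both sets would be copies of its range. So none exists. By contrast, we will see that the risk ratio $r^1/r^0$ does have one.
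\end{exm}

\subsection{Contribution of this Paper}

We consider an arbitrary finite collection of causal means and contrasts between pairs of them. Each mean is an average of the outcome regression over some set of treatment and covariate values, which we call its support. Theorem \ref{thm:main} states that the collection has a frugal parameterization exactly under the following conditions, each of which implies the one above it.

\begin{center}
\begin{tabular}{lll}
\toprule
scale & outcome & condition\\
\midrule
difference & real & the effects are linearly independent\\
ratio & positive or binary & the supports contain no \emph{trap}\\
odds ratio, probit, etc. & binary & the supports are \emph{nested}\\
risk difference & binary & the supports are disjoint\\
\bottomrule
\end{tabular}
\end{center}

The third line is the central one. Its necessity uses a balance condition, which holds automatically for comparisons of deterministic regimes in a common population. We show that any cycle of overlapping contrasts either restricts their values or disconnects the model as in Example \ref{exm:first}. A theorem of \citet{kotzig} on perfect matchings then turns the absence of cycles into a recursive structure, from which we build the parameterization. Theorem \ref{thm:mod} extends this to effects that are functions of continuous covariates.

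Our second main result, Theorem \ref{thm:snm}, concerns time-varying treatments. Suppose a collection of causal odds ratios is frugal, and that they all equal one only if treatment has no effect after any history. Then the collection must be a structural nested model: each contrast conditions on one entire history, and compares two choices of the next treatment. This holds for outcomes of any type (Theorem \ref{thm:gen}).

\subsection{Existing Work}

For ordinary margins the analogous questions have well-known answers. \citet{vorobev} characterized the families of margins that can always be combined, and \citet{br} the hierarchical marginal log-linear parameterizations that are variation independent. \citet{ed} suggest that causal models should be studied as marginal models; our results are causal counterparts of these two theorems. \citet{gresele} study a different marginal problem, that of merging structural causal models.

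In causal inference, parameterizations have been found one model at a time. \citet{rrw} introduce the odds product as a nuisance parameter for one risk ratio or risk difference, and \citet{yin} extend it to risk ratios for more general treatments. \citet{wang} parameterize the multiplicative structural nested mean model, and show that its additive version is variation dependent for binary outcomes. \citet[Section 7]{ed} treat structural nested models with a common baseline treatment, and \citet{sk} and \citet{lin} develop simulation methods for marginal structural models. Structural nested models are due to Robins \citep[see][]{r94,r00}, as are versions with general reference regimes \citep{r04}. \citet{rhr} point out that history-adjusted models may be incompatible with any distribution.

The negative results in this literature show that the causal parameters are variation dependent or singular. We know of no earlier general criterion, and of no result that excludes all nuisance parameters when neither of these defects is present.

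\medskip

Section \ref{sec:setup} gives definitions, and Section \ref{sec:main} proves the main characterization. Section \ref{sec:snm} concerns structural nested models. Sections \ref{sec:mod} and \ref{sec:surv} cover continuous effect modifiers and survival outcomes, and Section \ref{sec:disc} is a discussion.

\section{Collections of Causal Parameters}\label{sec:setup}

\subsection{Cognate Means and Contrasts}

The treatments and covariates that precede the outcome $Y$ take values in a probability space $(\Omega,\mu)$. Write $\B(\Omega)$ for the bounded measurable functions with the supremum norm, and $\langle a,f\rangle=\int af\,d\mu$. The law of the past is indexed by $p\in\Pa$, an open convex subset of a Banach space. This may be a parametric model, or the set of all laws with bounded log density.

Let $f(\omega)=\mathbb{E}[Y\mid\omega]$. It takes values in an interval $I$, which is $\R$, $(0,\infty)$ or $(0,1)$. We let $f$ range over the set $\F$ of measurable functions with values in a compact subset of $I$. If $Y$ is binary, $(p,f)$ determines the joint distribution. In the other cases the conditional law of $Y-f$ or $Y/f$ is a further nuisance parameter that plays no role. Readers may take $\Omega$ to be finite, so that $\F=I^\Omega$, without losing the main ideas.

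Following \citet{ed}, we take identification as given and consider quantities that are \emph{cognate}, meaning that they are obtained by reweighting the past. A \emph{weight} is a probability density $w\in\B(\Omega)$ that depends smoothly on $p$. We require it to be bounded away from zero on a set that does not depend on $p$, its \emph{support}, and to vanish elsewhere. Under positivity, with finite-valued treatments, this covers static, dynamic and stochastic regimes, subgroups, effects on the treated, and the mediation formula.

Fix an increasing link function $g$. A \emph{collection} is a list of parameters
\begin{equation}\label{eq:theta}
\theta_i=g(r_i^1)-g(r_i^0),\qquad r_i^b=\langle w_i^b,f\rangle,\qquad i=1,\dots,n.
\end{equation}
The supports of $w_i^1$ and $w_i^0$ are denoted $N_i$ and $D_i$, for numerator and denominator. As well as these \emph{contrasts} we allow \emph{baseline parameters} $\theta_i=g(r_i^1)$. To put them in the form (\ref{eq:theta}), adjoin to $\Omega$ a point $*$ of unit mass, fix $f(*)=g^{-1}(0)$, and let $w_i^0$ be the point mass at $*$.

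The supports generate a finite partition of $\Omega$, whose members we assume to have positive measure. These members, together with $*$, are the \emph{cells}. We regard each support as a set of cells.

\begin{run}\label{run1}
Let $A$ and $B$ be successive binary treatments, and $L$ a binary covariate measured between them. The mean under $\Do(a,b)$ is $\sum_\ell p(\ell\mid a)f(a,\ell,b)$, with support $\{(a,0,b),(a,1,b)\}$. A marginal structural model has these four means as baseline parameters. A structural nested model has the contrast between $\Do(1,0)$ and $\Do(0,0)$, and the four `blips' $g(f(a,\ell,1))-g(f(a,\ell,0))$.
\end{run}

We consider four scales.
\begin{enumerate}
\item[(a)] \emph{Differences:} $I=\R$ and $g(x)=x$.
\item[(b)] \emph{Ratios:} $g=\log$, with $I=(0,\infty)$ or $I=(0,1)$. In the second case we allow only contrasts.
\item[(c)] \emph{Odds scales:} $I=(0,1)$ and $g$ is a diffeomorphism onto $\R$ with $x(1-x)g'(x)$ bounded. This includes the logit, probit and complementary log-log links.
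\item[(d)] \emph{Risk differences:} $I=(0,1)$ and $g(x)=x$, with only contrasts.
\end{enumerate}
The natural range $J$ of a parameter is $\R$ in (a)--(c), and $(-1,1)$ in (d). The following balance condition is used only for necessity in case (c).

\begin{enumerate}
\item[A1.] Every contrast satisfies $\mu(N_i)=\mu(D_i)$.
\end{enumerate}

Take $\mu$ to be a product measure that is uniform on each treatment. Then A1 holds whenever the two weights start from the same subgroup and set the same later treatments by deterministic rules. It also holds for the effect of treatment on the treated, and for natural direct and indirect effects.

\subsection{Frugality}

\begin{dfn}\label{dfn:frugal}
A collection is \emph{frugal} if there are a Banach space $\Phi$ and a nuisance parameter $\phi=\phi(p,f)$ such that $(p,f)\mapsto(p,\theta,\phi)$ is a diffeomorphism from $\Pa\times\F$ onto $\Pa\times J^n\times\Phi$.

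It is \emph{weakly frugal at $p$} if there are a connected topological space $\Phi$ and a continuous surjection $\Psi:J^n\times\Phi\to\F$ with $\theta(p,\Psi(\beta,\phi))=\beta$ for all $\beta$ and $\phi$.
\end{dfn}

Thus we include variation independence, with unrestricted ranges, in the meaning of `frugal'. The weak version asks for much less: the past is fixed, and the nuisance parameter need be neither smooth nor identifiable. If $\Psi$ is a homeomorphism then connectedness of $\Phi$ is automatic, because $\{f:\theta=0\}$ is convex. Our positive results give frugality, and our negative results exclude weak frugality.

\subsection{Traps, Cycles and Nesting}

To \emph{orient} a parameter is to choose between $\theta_i$ and $-\theta_i$; the second choice exchanges $N_i$ and $D_i$. This has no effect on frugality.

\begin{dfn}
A \emph{trap} is a non-empty set of distinct parameters that can be oriented so that $\bigcup_iN_i\subseteq\bigcup_iD_i$. A \emph{cycle} is a sequence of $k\ge1$ distinct parameters, say $1,\dots,k$, that can be oriented so that $N_i\cap D_{i+1}\neq\emptyset$ for each $i$, with indices taken modulo $k$.
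\end{dfn}

The sure-thing principle says that a treatment which raises risk in every stratum cannot lower it overall \citep[see][]{pearl}. The contrasts in the strata, with the reversed overall contrast, form a trap. Every trap contains a cycle: each $N_i$ meets some $D_j$, and we can follow these overlaps until an index repeats. Example \ref{exm:first} is a cycle of length one that is not a trap.

\begin{dfn}
A collection supported on a set of cells $S$ is \emph{nested} if either it is empty, or $S$ can be split into two parts such that:
\begin{enumerate}
\item[(i)] at most one parameter \emph{crosses} the split, meaning that one of its supports lies in each part;
\item[(ii)] every other parameter has both supports within the same part;
\item[(iii)] the parameters within each part are nested.
\end{enumerate}
\end{dfn}

We start with $S$ equal to the set of all cells, including $*$. The sets obtained by repeated splitting are called \emph{blocks}. A support need not be a block, and the weights on it are arbitrary.

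\begin{lem}\label{lem:nest}
A collection is nested if and only if it has no cycle.
\end{lem}

\begin{proof}
A cycle crosses a split an even number of times, and uses each parameter at most once. In a nested collection it must therefore stay within one part, and by induction it cannot exist.

Conversely, take a non-empty collection with no cycle; in particular $N_i\cap D_i=\emptyset$ for each $i$. Form the \emph{overlap graph}, whose $2n$ vertices are the supports, counted separately for each parameter. Join $N_i$ to $D_i$ for each $i$, and join any two supports that intersect. The edges $N_iD_i$ form a perfect matching. It is the only one, since its symmetric difference with another would contain an alternating circuit, and this would be a cycle of parameters.

\citet{kotzig} proved that a finite graph with exactly one perfect matching has a bridge belonging to that matching. Delete such a bridge $N_iD_i$, and let $S_1$ be the union of the supports in the component containing $N_i$. Every other support is disjoint from $S_1$. So $S_1$ and its complement satisfy (i) and (ii), and (iii) follows by induction on $n$.
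\end{proof}

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
A collection is frugal:
\begin{enumerate}
\item[(a)] for differences, if and only if the functions $w_i^1-w_i^0$, restricted to $\Omega$, are linearly independent in $L^2(\mu)$ for every $p$;
\item[(b)] for ratios, if and only if it has no trap;
\item[(c)] on an odds scale and under A1, if and only if it is nested;
\item[(d)] for risk differences, if and only if its $2n$ supports are pairwise disjoint.
\end{enumerate}
In cases (b)--(d), if the condition fails then the collection is not weakly frugal at any $p$.
\end{thm}

The last three conditions involve only the supports. They do not depend on the law of the past, or on which odds scale is used.

\begin{run}
Both models in Example \ref{run1} are nested. Now take the two controlled direct effects of $A$, at $b=0$ and $b=1$, together with the two blips for $B$ at $\ell=1$. These form a cycle through the points $(1,1,0)$, $(1,1,1)$, $(0,1,1)$ and $(0,1,0)$. There is no trap, because each support of a direct effect has a point with $\ell=0$ that lies in no other support, and the blips have disjoint supports. These four effects are therefore frugal as risk ratios, but not as odds ratios.
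\end{run}

The same conclusion holds for the overall effect of a single treatment together with its effect in a proper subgroup. A natural indirect effect has $N_i=D_i$, and so is a trap by itself.

\subsection{Odds Scales}

Part (c) follows from Lemma \ref{lem:nest} and the two propositions below.

\begin{prop}\label{prop:suff}
If $g:I\to\R$ is an increasing diffeomorphism, every nested collection is frugal.
\end{prop}

\begin{proof}
Continue splitting until all blocks are single cells. At each split that no parameter crosses, add a parameter that compares one cell from each part, using constant weights. On each cell $c\ne*$ write $g\circ f=\eta_c+\psi$, where $\eta_c$ is the mean of $g\circ f$ over $c$. Then $\psi$ ranges over the Banach space of bounded functions with mean zero on every cell. We take $\phi$ to consist of $\psi$ and the added parameters. For the moment, let $\eta_*=g(f(*))$ vary as well.

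Fix $p$, $\psi$, and values for all the parameters. We claim that, for each block $S$, the vectors $(\eta_c)_{c\in S}$ that give the parameters within $S$ their prescribed values form a curve $s\mapsto\eta(s)$, each coordinate of which is an increasing diffeomorphism of $\R$.

This is trivial for a single cell. Suppose it holds for the two parts $S_1\supseteq N_i$ and $S_0\supseteq D_i$ of a block, where $i$ is the crossing parameter. Along the curve for $S_b$, the function $f$ has positive derivative and tends uniformly to the endpoints of $I$. Hence $G_b(s)=g(r_i^b)$ is an increasing diffeomorphism of $\R$. The one remaining equation is $G_1(s_1)-G_0(s_0)=\theta_i$, and its solutions are
\begin{equation}\label{eq:glue}
s_1=G_1^{-1}\{\theta_i+G_0(s_0)\}.
\end{equation}
This proves the claim, with $s_0$ as the new curve parameter.

On the curve for the set of all cells, exactly one point has $\eta_*=0$. So $(p,f)\mapsto(p,\theta,\phi)$ is a bijection. It is smooth, and so is its inverse, by the implicit function theorem applied at each step.
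\end{proof}

For the converse we fix $p$. Given an oriented cycle $1,\dots,k$, let
\[
\U_M=\{f\in\F:\theta_i>M\text{ for }i=1,\dots,k\}.
\]
We first show that if large effects are possible at all, then they are possible both for rare and for common outcomes.

\begin{lem}\label{lem:ends}
On an odds scale and under A1, let $1,\dots,k$ be a shortest cycle, and suppose that it consists of contrasts. Then either $\U_M$ is empty for large $M$, or every $\U_M$ contains functions $f^-$ and $f^+$ with $f^-<1/2<f^+$ on $\Omega$.
\end{lem}

\begin{proof}
Suppose that $N_i=D_{i+1}$ for all $i$. Then $w_i^1$ and $w_{i+1}^0$ are within a constant factor of one another, so $\logit r_i^1-\logit r_{i+1}^0$ is bounded on $\F$. Since $g\circ\expit$ is Lipschitz,
\[
\sum_i\theta_i=\sum_i\{g(r_i^1)-g(r_{i+1}^0)\}
\]
is bounded, and $\U_M$ is empty for large $M$.

Otherwise, since A1 gives $\sum_i\mu(N_i)=\sum_i\mu(D_{i+1})$, there is an $i$ with $N_i\not\subseteq D_{i+1}$ and also a $j$ with $D_{j+1}\not\subseteq N_j$. Rotate the labels so that $N_k\not\subseteq D_1$. Choose cells $c_i\in N_i\cap D_{i+1}$ for $i<k$, and $c_k\in N_k\setminus D_1$.

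Because the cycle is shortest, $N_i$ meets none of $D_1,\dots,D_k$ except $D_{i+1}$. So the chosen cells are distinct, $D_1$ contains none of them, and for $i>1$ the set $D_i$ contains only $c_{i-1}$. Take $0<x_0<\dots<x_k<1/2$, and let $f^-$ equal $x_i$ on $c_i$ and $x_0$ elsewhere. For a constant $\delta>0$ depending only on the weights,
\[
r_i^1\ge\delta x_i,\qquad r_i^0\le x_{i-1}.
\]
Since $g(x)\to-\infty$ as $x\to0$, we can choose $x_k,x_{k-1},\dots,x_0$ in turn so that every $\theta_i$ exceeds $M$.

For $f^+$, reverse the order of the cycle and every orientation, and use the link $x\mapsto-g(1-x)$. The same construction applies because $D_{j+1}\not\subseteq N_j$. Subtract the resulting function from one.
\end{proof}

\begin{prop}\label{prop:nec}
On an odds scale and under A1, the set $\U_M$ of a shortest cycle is empty or disconnected for all large $M$. Hence a collection with a cycle is not weakly frugal at any $p$.
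\end{prop}

\begin{proof}
Choose a cell in each $N_i\cap D_{i+1}$, and let $\bar f_i$ be the mean of $f$ over it. Weights are bounded below on their supports, so there is a $\kappa\ge1$ such that, for all $f$,
\[
\bar f_{i-1}\le\kappa r_i^0,\qquad 1-\bar f_i\le\kappa(1-r_i^1).
\]
Take $\epsilon>0$ with $\kappa\epsilon<\min\{f(*),1-f(*)\}\le1/2$, and let $M\ge g(1-\epsilon)-g(\epsilon)$.

Let $f\in\U_M$. If $\bar f_{i-1}\ge\kappa\epsilon$ then $r_i^0\ge\epsilon$, so $r_i^1>1-\epsilon$, and so $\bar f_i>1-\kappa\epsilon>\kappa\epsilon$. Repeating this around the cycle shows that
\begin{equation}\label{eq:dich}
\text{either every }\bar f_i<\kappa\epsilon,\quad\text{or every }\bar f_i>1-\kappa\epsilon.
\end{equation}
If the cycle contains a baseline parameter then some $\bar f_i$ equals $f(*)$, and $\U_M$ is empty. If not, the continuous function $\bar f_1$ never equals $1/2$ on $\U_M$. By Lemma \ref{lem:ends}, $\U_M$ is then empty or disconnected for large $M$.

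Under weak frugality, $\U_M$ would be the image under $\Psi$ of $\{\beta:\beta_1,\dots,\beta_k>M\}\times\Phi$, and so would be non-empty and connected.
\end{proof}

\begin{rmk}\label{rmk:A1}
Assumption A1 cannot simply be dropped. On two points, let $\theta=\logit\{(f_1+f_2)/2\}-\logit f_1$. Given $\theta$, the possible values of $f_1$ are those with $(e^\theta-1)f_1<\min(1,2e^\theta-1)$. They form a non-empty interval with endpoints continuous in $\theta$, so this cycle is weakly frugal.

For the logit link, however, A1 may be replaced by the requirement that every value of $\theta$ is attained by some $f<1/2$. This gives $f^-$ directly, and the symmetry $\theta(1-f)=-\theta(f)$ gives $f^+$.
\end{rmk}

\subsection{Differences and Ratios}

On the other scales, fixing $\theta=\beta$ imposes linear constraints $\Lambda f=b$, where $\Lambda f=(\langle a_i,f\rangle)_{i=1}^n$. Here $a_i\in\B(\Omega)$ and $b\in\R^n$ depend smoothly on $(p,\beta)$. Write $\Lambda^T\tau=\sum_i\tau_ia_i$. Let $K(x)$ be $x^2/2$, $e^x$ or $\log(1+e^x)$ according as $I$ is $\R$, $(0,\infty)$ or $(0,1)$, so that $K'$ maps $\R$ onto $I$. The next lemma adapts the mixed parameterization of an exponential family \citep{bn} to constraints that move with $\beta$.

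\begin{lem}\label{lem:convex}
Suppose that, for every $(p,\beta)\in\Pa\times J^n$, the $a_i$ are linearly independent in $L^2(\mu)$ and, for every $u\in\B(\Omega)$, the function
\[
Q(\tau)=\int_\Omega K(u+\Lambda^T\tau)\,d\mu-\tau^Tb
\]
tends to infinity along every ray from the origin. Then the collection is frugal.
\end{lem}

\begin{proof}
The function $Q$ has a positive definite Hessian and, being convex and unbounded along rays, a unique minimum. Its gradient is $\Lambda K'(u+\Lambda^T\tau)-b$. So exactly one function of the form $f=K'(u+\Lambda^T\tau)$ has $\theta=\beta$, and it depends smoothly on $(p,\beta,u)$. Let $\Pi=\mathrm{Id}-\Lambda^T(\Lambda\Lambda^T)^{-1}\Lambda$ be the projection onto $\ker\Lambda$. We have shown that $f\mapsto\Pi(K')^{-1}(f)$ maps $\{f:\theta=\beta\}$ bijectively onto $\ker\Lambda$.

It remains to identify these kernels with one fixed space, for which we use a device of \citet[Section II.4.2]{kato}. Fix $p_0$, and let $\Pi_s$, $0\le s\le1$, be the projections along the segment from $(p_0,0)$ to $(p,\beta)$. Solve the linear equation
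\[
\dot\Gamma_s=(\dot\Pi_s\Pi_s-\Pi_s\dot\Pi_s)\Gamma_s,\qquad\Gamma_0=\mathrm{Id}.
\]
Using the derivative of $\Pi_s^2=\Pi_s$, we find that $\Gamma_s^{-1}\Pi_s\Gamma_s$ is constant. So $\Gamma_1$ maps the range $\Phi$ of $\Pi_0$ isomorphically onto $\ker\Lambda$, and it is smooth in $(p,\beta)$. Take $\phi=\Gamma_1^{-1}\Pi(K')^{-1}(f)$, evaluated at $\beta=\theta(p,f)$.
\end{proof}

For a binary outcome this nuisance parameter consists of weighted sums of $\logit f$, so it is a relative of the log odds product of \citet{rrw}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a), (b) and (d)]
(a) Take $a_i=w_i^1-w_i^0$ and $b=\beta$. If the $a_i$ are independent then $Q$ is a positive definite quadratic and Lemma \ref{lem:convex} applies. If they are dependent at some $p$, then $\theta(p,\cdot)$ is not onto.

(b) For a trap there is a constant $C$ with $\sum_iw_i^1\le C\sum_iw_i^0$, the sums being over its members. Hence $\sum_ir_i^1\le C\sum_ir_i^0$, and its parameters cannot all exceed $\log C$.

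Suppose there is no trap. Put $a_i=w_i^1-e^{\beta_i}w_i^0$ on $\Omega\cup\{*\}$, and $b_i=-a_i(*)$. Given $\tau\ne0$, orient the parameters with $\tau_i\ne0$ by the sign of $\tau_i$. Some cell lies in one of their numerators and none of their denominators. On this cell $\sum_i\tau_ia_i$ is bounded below by a positive constant. Applying this to $-\tau$ gives another cell on which it is negative. At least one of these two cells is not $*$, so the $a_i$ are linearly independent on $\Omega$.

If the positive cell is $*$ then $\tau^Tb<0$, and $Q(s\tau)\to\infty$ because $K\ge0$. Otherwise the integral in $Q(s\tau)$ grows exponentially when $I=(0,\infty)$. It grows linearly when $I=(0,1)$, and in that case $b=0$. So Lemma \ref{lem:convex} applies.

(d) If two supports meet, orient the parameters so that $N_i$ meets $D_j$, where possibly $i=j$. Then
\[
(1-\theta_i)+(1-\theta_j)\ge(1-r_i^1)+r_j^0\ge\int\min(w_i^1,w_j^0)\,d\mu>0,
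\]
so $\theta$ is not onto $(-1,1)^n$. If the supports are disjoint, take $a_i=w_i^1-w_i^0$ and $b=\beta$. Since $K(x)\ge\max(x,0)$, we have $Q(\tau)\ge\sum_i|\tau_i|(1-|\beta_i|)-\|u\|$, and Lemma \ref{lem:convex} applies.
\end{proof}

On these three scales, then, a collection is frugal as soon as $\theta(p,\cdot)$ maps onto $J^n$ for every $p$. The phenomenon in Example \ref{exm:first} occurs only in case (c).

\subsection{Checking the Conditions}

\begin{prop}
Let the supports be given as lists of cells. Nesting can be decided in polynomial time. Deciding whether there is a trap is NP-complete, even for one binary treatment and one covariate.
\end{prop}

\begin{proof}
First check that no $N_i$ meets $D_i$. Then repeatedly remove a parameter whose edge is a bridge of the overlap graph. Such a parameter lies on no cycle. By the proof of Lemma \ref{lem:nest}, all parameters are removed if and only if the collection is nested.

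For the second claim, a trap can clearly be verified in polynomial time. Take a matrix $(e_{i\ell})$ with entries in $\{0,\pm1\}$ and no zero row. Let contrast $i$ compare, in the subgroup $\{\ell:e_{i\ell}\ne0\}$, the rule `treat if $e_{i\ell}=1$' with the opposite rule. A trap is then a signing of a non-empty set of rows under which every column either vanishes on those rows or contains both signs. This exists exactly when some real matrix with the sign pattern $(e_{i\ell})$ has dependent rows. Deciding this is NP-complete \citep{klm}.
\end{proof}

When this matrix is square, having no trap means that it is sign-nonsingular. Recognizing such matrices is equivalent to P\'olya's permanent problem, and can be done in polynomial time \citep{rst,mccuaig}.

\section{Structural Nested Models}\label{sec:snm}

Let $L_1,A_1,\dots,L_T,A_T$ be finite-valued covariates and treatments, followed by $Y$. Each has at least two levels, except possibly $L_1$. Here $\Omega$ is the set of complete paths, $\mu$ is uniform, and $\Pa$ is the set of positive distributions.

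A \emph{history} at time $t$ is $h=(\ell_1,a_1,\dots,\ell_t)$, and $k(h)$ is the number of levels of $A_t$. A \emph{regime} $d$ assigns a treatment $d(h)$ to each history. A \emph{comparison} $(E,d^1,d^0)$ consists of two regimes and a non-empty set $E$ of histories at some time $t$. It contrasts the mean outcomes, among subjects whose history is in $E$, when $d^1$ or $d^0$ is followed from time $t$ onwards. By the g-formula, its supports consist of the paths that pass through $E$ and then follow the respective regime. Comparisons satisfy A1.

The \emph{g-null hypothesis} states that, given any history, all regimes give the same mean outcome. It makes every comparison zero.

\begin{dfn}
A collection of comparisons is \emph{complete} if, for every $p$, the equations $\theta=0$ imply the g-null hypothesis. It is a \emph{structural nested model} if each $E$ is a single history and, for every history $h$, the pairs $\{d^1(h),d^0(h)\}$ from the comparisons at $h$ are, without repetition, the edges of a spanning tree on the $k(h)$ treatments.
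\end{dfn}

In the usual structural nested model the tree is a star centred at treatment $0$, and both regimes give treatment $0$ at all later times. Our definition allows any tree and any later treatments, which may differ between comparisons.

\begin{thm}\label{thm:snm}
On any odds scale, a collection of comparisons is complete and frugal if and only if it is a structural nested model.
\end{thm}

\begin{proof}
Take a structural nested model, and suppose that it has a cycle. Let $h$ be a history of earliest time in the cycle. Consecutive comparisons share a path, so every comparison in the cycle is at $h$ or at an extension of $h$. One at a proper extension has both supports within a single treatment at $h$. The comparisons at $h$ therefore trace a closed walk in the spanning tree that repeats no edge, which is impossible. So the model is frugal.

Now let $\theta=0$, and suppose that the regime is irrelevant given any history after time $t$. Given a history $h$ at time $t$, the mean then depends only on $d(h)$, and the spanning tree makes it constant. Backward induction shows that the model is complete.

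A structural nested model has $\Delta=\sum_h\{k(h)-1\}$ contrasts. They contain no trap, so the functions $w_i^1-w_i^0$ are linearly independent, by the proof of Theorem \ref{thm:main}(b) with $\beta=0$. The g-null hypothesis is thus the intersection of $\F$ with a linear subspace of codimension $\Delta$ that contains the constants. It follows that every complete collection has $n\ge\Delta$.

Conversely, take a complete and frugal collection. By Proposition \ref{prop:nec} it has no cycle. Assign each comparison arbitrarily to one history in its set $E$, and put
\[
e(h)=k(h)-1-\#\{\text{comparisons assigned to }h\}.
\]
Then $\sum_he(h)=\Delta-n\le0$.

A \emph{scenario} specifies the value of the next covariate after each history and treatment. Given a scenario and a history $h$, the \emph{piece} $\T$ rooted at $h$ consists of $h$ and all histories reached from it when the covariates follow the scenario and the treatments are arbitrary. The number of complete paths reached in this way is $1+\sum_{h'\in\T}\{k(h')-1\}$. Take these paths as the vertices of a graph. For each comparison assigned to some $h'\in\T$, join the two paths obtained by following its regimes from $h'$. One lies in its numerator and the other in its denominator. A circuit, including a loop or a double edge, would give a cycle of comparisons. So the graph is a forest, and
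\begin{equation}\label{eq:piece}
\sum_{h'\in\T}e(h')\ge0,
\end{equation}
with equality exactly when it is a spanning tree.

Any scenario partitions all the histories into pieces. Their roots are the histories at time $1$, and those whose last covariate departs from the scenario. Moreover, every piece occurs in such a partition: if its root is after time $1$, change the scenario immediately before the root, using the fact that the covariate has at least two levels. Since $\sum_he(h)\le0$, equality must hold in (\ref{eq:piece}) for every piece.

Removing the root from a piece leaves a disjoint union of pieces, so $e(h)=0$ for every $h$. This is true however the comparisons are assigned. Each $E$ is therefore a single history, since otherwise a reassignment would change $e$.

Finally, consider the spanning tree of a piece rooted at $h$. For each treatment at $h$, the paths with that treatment are already connected by the edges from later histories. Contracting these $k(h)$ subtrees leaves a spanning tree on the treatments, whose edges are the comparisons at $h$.
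\end{proof}

In particular, a complete and frugal logistic model cannot contain even one effect that averages over a baseline covariate. \citet{r00} compares the merits of marginal structural and structural nested models. Theorem \ref{thm:snm} shows that, on this scale, no frugal model combines the population-level contrasts of the first with the completeness of the second. On the ratio scale they can be combined.

\begin{prop}\label{prop:hybrid}
Take the comparisons, in the whole population, of each non-zero static regime with $(0,\dots,0)$. Add the usual structural nested contrasts at every history whose covariates are not all $0$. This collection is complete, and frugal for ratios.
\end{prop}

\begin{proof}
Consider the paths with all covariates $0$. They lie in no support of the added contrasts, and the population comparisons form a tree on them. Any non-empty set of oriented edges of a tree has a vertex that is in a numerator and no denominator. So no trap contains a population comparison. The added contrasts have no cycle, so there is no trap at all.

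The histories with all covariates $0$ form a piece, so the number of population comparisons equals the number of structural nested contrasts left out. We thus have $\Delta$ linearly independent constraints that hold under the g-null hypothesis. They are therefore equivalent to it.
\end{proof}

\subsection{General Outcomes}

Let $Y$ take values in a probability space $(\mathcal{Y},\nu)$ that has a set $S$ with $0<\nu(S)<1$. Identify densities having bounded logarithm with elements of $\mathcal{G}=\B(\mathcal{Y})/\R$. A comparison now gives two densities for $Y$, and the difference of their logarithms, in $\mathcal{G}$, is the log odds ratio function. Define frugality with $\mathcal{G}^\Omega$ and $\mathcal{G}^n$ in place of $\F$ and $J^n$.

\begin{thm}\label{thm:gen}
A complete collection of comparisons is frugal for odds ratio functions if and only if it is a structural nested model.
\end{thm}

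\begin{proof}
Suppose the collection is frugal and has a cycle, and take a shortest one. Consider the distributions under which each log odds ratio function in the cycle has the form $\beta_i\mathbf{1}_S$ with $\beta_i>M$. For fixed $p$ these form a non-empty connected set. Its image under the continuous map to $f(\omega)=P(Y\in S\mid\omega)$ is contained in the set $\U_M$ for the logit link. It is all of $\U_M$, as we see by taking densities that are constant on $S$ and on its complement. This contradicts Proposition \ref{prop:nec}. So there is no cycle, and the proof of Theorem \ref{thm:snm} applies.

For the converse we use a standard fact. Given positive mixing probabilities $\pi_\ell$, finitely many densities $q_\ell$ are smoothly and freely parameterized by their mixture $q$ and the log odds ratio functions $\varphi_\ell$ of $q_\ell$ against $q_0$. Indeed, with $\varphi_0=\alpha_0=0$,
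\[
q_\ell=\frac{q\,e^{\varphi_\ell+\alpha_\ell}}{\sum_j\pi_je^{\varphi_j+\alpha_j}},
\]
and these integrate to one exactly when $\alpha$ minimizes $\int q\log\sum_j\pi_je^{\varphi_j+\alpha_j}\,d\nu-\sum_j\pi_j\alpha_j$. This function has a positive definite Hessian. It is within a constant of $\max_j\alpha_j-\sum_j\pi_j\alpha_j$, so the minimum exists.

We claim that, for every history $h$ and every regime $d$, the densities on the paths through $h$ are freely parameterized by the density under $d$ given $h$, the contrasts at $h$ and its extensions, and some further odds ratio functions. Argue by backward induction. Use the fact above to split the density under $d$ according to the next covariate, if there is one. The induction hypothesis then recovers all the densities that follow treatment $d(h)$.

Now move outwards from $d(h)$ along the spanning tree at $h$. For each edge, the densities following one of its treatments are already known, and so is the density under the corresponding regime. The contrast gives the density under the other regime. We split this as before to recover all the densities that follow the other treatment. Each step is smooth with a smooth inverse, which proves the claim. Apply it to each history at time $1$.
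\end{proof}

This also removes the requirement in \citet[Section 7]{ed} that the baseline treatment be the same for all the blips.

\section{Continuous Effect Modifiers}\label{sec:mod}

We return to binary outcomes on an odds scale, and allow each effect to be a function of its own set of covariates. Replace $\Omega$ by $\Omega\times\V$, where $\V=\V_1\times\dots\times\V_m$ carries a product probability measure. We assume each $\V_j$ can be divided into two sets of positive measure, which we call its \emph{halves}.

The weights now have supports $N_i\times\V$ and $D_i\times\V$, except that $*$ remains a single point. Parameter $i$ has a set of \emph{modifiers} $C_i\subseteq\{1,\dots,m\}$, and
\[
r_i^b(v_{C_i})=\frac{\int w_i^bf}{\int w_i^b},
\]
where the integrals are over $\Omega$ and the coordinates outside $C_i$. Thus $\theta_i\in\B(\V_{C_i})$, and in Definition \ref{dfn:frugal} we replace $J^n$ by $\prod_i\B(\V_{C_i})$.

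Call the collection \emph{properly nested} if it is nested by splits with the following further property. Whenever parameter $i$ crosses a split, one of the two parts, the \emph{inner} part, does not contain $*$ and has $C_j\supseteq C_i$ for every parameter $j$ within it. The usual structural nested model with continuous covariates is an example: $\Omega$ is the set of treatment sequences, and later blips have more modifiers.

The \emph{dichotomized collection} has one copy of parameter $i$ for each choice of a half of every $\V_j$, $j\in C_i$. Such a choice defines a box $R\subseteq\V$, and the supports of the copy are $N_i\times R$ and $D_i\times R$, with $\{*\}$ left unchanged.

\begin{thm}\label{thm:mod}
On an odds scale and under A1, the following are equivalent: (i) the collection is frugal; (ii) it is weakly frugal at some $p$; (iii) the dichotomized collection has no cycle; (iv) the collection is properly nested.
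\end{thm}

\begin{proof}
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Suppose that the dichotomized collection has a cycle. Take a shortest one, with oriented members $1,\dots,k$ and boxes $R_1,\dots,R_k$. Let $\U_M$ be the set of $f$ with $\theta_i>M$ throughout $R_i$, for each $i$. Different copies of one parameter have disjoint boxes, so weak frugality makes $\U_M$ non-empty and connected.

The proof of Lemma \ref{lem:ends} applies with each inequality holding throughout the relevant box. In its first case all the boxes, and hence all the sets $C_i$, coincide. In its second case a dichotomized cell in a support has conditional weight bounded below, uniformly over the box. It remains to find a substitute for (\ref{eq:dich}).

If the cycle has no baseline parameter, fix the coordinates in $\bigcap_iC_i$ at a value in their common box, and work conditionally on it. Take $\epsilon$ small, $M=g(1-\epsilon)-g(\epsilon)$ and $f\in\U_M$. Put
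\[
H_i=\{v\in R_i:r_i^0(v_{C_i})\ge\epsilon\},\qquad x_i=\Pr(H_i\mid R_i).
\]
Then $r_i^1>1-\epsilon$ on $H_i$. If $c\ne*$ is a cell in $N_i\cap D_{i+1}$, it follows that
\begin{equation}\label{eq:small}
\int_{c\times H_i}(1-f)=O(\epsilon),\qquad\int_{c\times(R_{i+1}\setminus H_{i+1})}f=O(\epsilon),
\end{equation}
with constants that do not depend on $f$. Adding these gives $\Pr(H_i\setminus H_{i+1}\mid R_i\cap R_{i+1})=O(\epsilon)$. Since $H_i$ depends only on $v_{C_i}$ and the measure is a product, its probability in $R_i\cap R_{i+1}$ is still $x_i$; similarly that of $H_{i+1}$ is $x_{i+1}$. Hence
\begin{equation}\label{eq:chain}
x_i\le x_{i+1}+O(\epsilon).
\end{equation}
If the cycle passes through $*$, it contains a stretch that starts with $D_i=\{*\}$, ends with $N_j=\{*\}$, and has no overlap at $*$ in between. Then $x_i=1$ and $x_j=0$, contradicting (\ref{eq:chain}).

Otherwise (\ref{eq:chain}) holds all round the cycle. The $x_i$ then agree to within $O(\epsilon)$, so the symmetric difference of $H_i$ and $H_{i+1}$ has probability $O(\epsilon)$ in $R_i\cap R_{i+1}$. Define the influence of coordinate $j$ on $H_i$ to be the probability that redrawing $v_j$, within the box, changes membership of $H_i$. It is the same whether computed in $R_i$ or in its intersection with a neighbouring box. So the influences of $j$ on $H_i$ and on $H_{i+1}$ differ by $O(\epsilon)$.

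Every coordinate that we have not fixed is absent from some $C_i$, and has no influence on that $H_i$. All influences are therefore $O(\epsilon)$. By the Efron--Stein inequality \citep[Theorem 3.1]{blm}, the variance $x_i(1-x_i)$ is at most half the sum of the influences on $H_i$. So either all the $x_i$ are $O(\epsilon)$, or all are $1-O(\epsilon)$. By (\ref{eq:small}), for $c\in N_1\cap D_2$ the mean of $f$ over $c\times(R_1\cap R_2)$ is correspondingly $O(\epsilon)$ or $1-O(\epsilon)$. For small $\epsilon$ this continuous function of $f$ never equals $1/2$ on $\U_M$. Lemma \ref{lem:ends} now shows that $\U_M$ is empty or disconnected, a contradiction.

\emph{(iii) implies (iv).} Exchanging the labels of the two halves of any $\V_j$ is an automorphism of the overlap graph of the dichotomized collection. As in Lemma \ref{lem:nest}, some copy of some parameter $i$ is a bridge, and so all its copies are. The components left by deleting these edges are joined by them into a forest. Take a leaf $\mathcal{K}$ of this forest. It contains exactly one support of a copy of $i$, say a numerator.

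Let $S_1$ be the union of the sets $N_j$ and $D_j$ that have a copy in $\mathcal{K}$. Any support that meets $S_1$ has a copy that meets a member of $\mathcal{K}$, and so belongs to $\mathcal{K}$. Hence only $i$ crosses the split between $S_1$ and its complement, and every other parameter lies within one part.

If $j$ lies within $S_1$, exchanging the halves of a coordinate outside $C_j$ fixes the copies of $j$, and so preserves $\mathcal{K}$. That coordinate cannot be in $C_i$, or $\mathcal{K}$ would contain two copies of $N_i$. So $C_j\supseteq C_i$, and $S_1$ is an inner part unless it contains $*$. If it does contain $*$, then every exchange preserves $\mathcal{K}$. In that case $C_i=\emptyset$, and the complement of $S_1$ is an inner part. Now apply induction to the two parts.

\emph{(iv) implies (i).} We repeat the construction in Proposition \ref{prop:suff}, giving each block an index set. The set of all cells has index $\emptyset$. When a block with index $C$ is split and $i$ crosses, the inner part gets index $C_i$ and the other keeps $C$. If nothing crosses, first add a parameter with modifiers $C$, and take a part without $*$ to be inner. All parameters within a block of index $C$ then have modifiers containing $C$, and blocks that contain $*$ have index $\emptyset$.

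Call a measurable function $F(\cdot,s)$ \emph{rising} if it is smooth in $s$ and tends uniformly to $\pm\infty$ as $s\to\pm\infty$, and if $F$ and $\log\partial_sF$ are bounded when $s$ is bounded. Rising functions are closed under composition, inversion in $s$, and the operation of applying $g^{-1}$, averaging, and applying $g$.

We claim that, on a block of index $C$, the function $f$ is freely parameterized by the parameters within the block, some residual functions, and one function $u\in\B(\V_C)$. Furthermore, with the other quantities fixed, $g(f(\omega,v))=F(\omega,v,u(v_C))$ for a rising $F$. For a single cell take $F=u+\psi$, where $\psi$ has mean zero on the cell given $v_C$; for $*$ take $\psi=0$.

At a split, orient $i$ so that $N_i$ is in the inner part, and let $u_1\in\B(\V_{C_i})$ and $u_0\in\B(\V_C)$ belong to the two parts. Since $C\subseteq C_i$, both are constant in the integrals that define $r_i^b(v_{C_i})$. So $g(r_i^b)=G_b(v_{C_i},u_b)$ with $G_b$ rising, and (\ref{eq:glue}), applied at each $v_{C_i}$, gives $u_1$ as a rising function of $u_0$. The derivative of $\theta_i$ with respect to $u_1$ is multiplication by a function bounded away from zero. Replacing $u_1$ by $\theta_i$ is therefore a diffeomorphism, which proves the claim. For the set of all cells $u$ is the real number $g(f(*))$, and we set it to zero.
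\end{proof}

\section{Survival Models}\label{sec:surv}

Let $f_t$ be the discrete-time hazard at time $t$, given the treatments and covariates so far. The causal hazard under a regime $d$ is an average of $f_t$, with weight proportional to
\[
\prod_{s\le t}p(\ell_s\mid h_{s-1},a_{s-1})\,\mathbf{1}\{a_s=d(h_s)\}\prod_{s<t}(1-f_s).
\]
Earlier hazards change this weight but not its support. A \emph{recursive} frugal parameterization \citep[Section 6]{ed} is one that is frugal at each time, with the earlier hazards counted as part of the past. Applying Theorem \ref{thm:main} at each time gives the following.

\begin{cor}
For each $t$, take a finite collection of comparisons of causal hazards. A recursive frugal parameterization exists for hazard ratios if and only if no collection has a trap. It exists on an odds scale if and only if every collection is nested.
\end{cor}

\begin{exm}
Dynamic marginal structural models \citep{orr} often compare rules of the form `start treatment when a marker falls below $x$'. Suppose the marker has full support. At the first visit any two such rules agree for some subjects and disagree for others. Their comparison is then a cycle but not a trap, so it is frugal as a hazard ratio but not in a pooled logistic model. With three thresholds, the support of the middle rule at the first visit is covered by those of the other two. Comparing it with each of them gives a trap, so even the hazard ratios cannot be chosen freely.
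\end{exm}

\section{Discussion and Conclusion}\label{sec:disc}

For binary outcomes, whether causal effects can be parameterized together is decided by the scale and by the way their supports overlap. The criteria can be applied before any model is chosen for the covariates or the treatments. When they hold, the proofs supply a nuisance parameter. When they fail, a particular parametric model may still contain distributions. What is lost is the ability to prescribe arbitrary effects and reach every compatible distribution through one connected nuisance space.

The results also distinguish the risk ratio from the odds ratio in a new way. The odds ratio is often preferred because it is variation independent of the baseline risk. For several comparisons of regimes the advantage is reversed: every collection that is frugal for odds ratios is frugal for risk ratios, and the converse is false.

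Some cases remain open. We have not treated continuous treatments, or parameters such as interactions that combine more than two causal means. Theorem \ref{thm:mod} covers only odds scales, and Theorem \ref{thm:gen} characterizes only complete collections. Without A1, or the alternative in Remark \ref{rmk:A1}, nesting is sufficient on an odds scale but we have no exact criterion. Finally, it would be useful to classify the complete models that are frugal for ratios. Proposition \ref{prop:hybrid} and the connection with sign-nonsingular matrices show that they go well beyond structural nested models.

\begin{thebibliography}{99}\small

\bibitem[Barndorff-Nielsen(1978)]{bn}
O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[Bergsma and Rudas(2002)]{br}
W.~P. Bergsma and T.~Rudas. Marginal models for categorical data. \emph{Annals of Statistics}, 30:140--159, 2002.

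\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Evans and Didelez(2024)]{ed}
R.~J. Evans and V.~Didelez. Parameterizing and simulating from causal models. \emph{Journal of the Royal Statistical Society, Series B}, 86:535--568, 2024. arXiv:2109.03694.

\bibitem[Gresele et~al.(2022)]{gresele}
L.~Gresele, J.~von K\"ugelgen, J.~M. K\"ubler, E.~Kirschbaum, B.~Sch\"olkopf and D.~Janzing. Causal inference through the structural causal marginal problem. arXiv:2202.01300, 2022.

\bibitem[Kato(1966)]{kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Klee et~al.(1984)]{klm}
V.~Klee, R.~Ladner and R.~Manber. Signsolvability revisited. \emph{Linear Algebra and its Applications}, 59:131--157, 1984.

\bibitem[Kotzig(1959)]{kotzig}
A.~Kotzig. On the theory of finite graphs with a linear factor II (in Slovak). \emph{Matematicko-Fyzik\'alny \v{C}asopis}, 9:136--159, 1959.

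\bibitem[Lin et~al.(2025)]{lin}
X.~Lin, D.~de Vassimon Manela, C.~Mathis, J.~M. Tarp and R.~J. Evans. Exact simulation of longitudinal data from marginal structural models. arXiv:2502.07991, 2025.

\bibitem[McCuaig(2004)]{mccuaig}
W.~McCuaig. P\'olya's permanent problem. \emph{Electronic Journal of Combinatorics}, 11:R79, 2004.

\bibitem[Orellana et~al.(2010)]{orr}
L.~Orellana, A.~Rotnitzky and J.~M. Robins. Dynamic regime marginal structural mean models for estimation of optimal dynamic treatment regimes, Part I. \emph{International Journal of Biostatistics}, 6(2), 2010.

\bibitem[Pearl(2016)]{pearl}
J.~Pearl. The sure-thing principle. \emph{Journal of Causal Inference}, 4:81--86, 2016.

\bibitem[Richardson et~al.(2017)]{rrw}
T.~S. Richardson, J.~M. Robins and L.~Wang. On modeling and estimation for the relative risk and risk difference. \emph{Journal of the American Statistical Association}, 112:1121--1130, 2017.

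\bibitem[Robertson et~al.(1999)]{rst}
N.~Robertson, P.~D. Seymour and R.~Thomas. Permanents, Pfaffian orientations, and even directed circuits. \emph{Annals of Mathematics}, 150:929--975, 1999.

\bibitem[Robins(1994)]{r94}
J.~M. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods}, 23:2379--2412, 1994.

\bibitem[Robins(2000)]{r00}
J.~M. Robins. Marginal structural models versus structural nested models as tools for causal inference. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, pages 95--133. Springer, 2000.

\bibitem[Robins(2004)]{r04}
J.~M. Robins. Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}, pages 189--326. Springer, 2004.

\bibitem[Robins et~al.(2007)]{rhr}
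J.~M. Robins, M.~A. Hern\'an and A.~Rotnitzky. Effect modification by time-varying covariates. \emph{American Journal of Epidemiology}, 166:994--1002, 2007.

\bibitem[Seaman and Keogh(2023)]{sk}
S.~R. Seaman and R.~H. Keogh. Simulating data from marginal structural models for a survival time outcome. arXiv:2309.05025, 2023.

\bibitem[Vorob'ev(1962)]{vorobev}
N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory of Probability and its Applications}, 7:147--163, 1962.

\bibitem[Wang et~al.(2023)]{wang}
L.~Wang, X.~Meng, T.~S. Richardson and J.~M. Robins. Coherent modeling of longitudinal causal effects on binary outcomes. \emph{Biometrics}, 79:775--787, 2023. arXiv:1709.08281.

\bibitem[Yin et~al.(2022)]{yin}
J.~Yin, S.~Markes, T.~S. Richardson and L.~Wang. Multiplicative effect modelling: the general case. \emph{Biometrika}, 109:559--566, 2022.

\end{thebibliography}
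\end{document}
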